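\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\D}{\mathcal{D}_n}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\GL}{\mathrm{GL}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\title{Sparse Synchronization and the Number of Blocks\\ that Determine the Block Trifocal Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block trifocal tensor of $n$ cameras has multilinear rank at most $(6,4,4)$. Miao, Lerman and Kileel proved that this constraint recovers the unknown block scales when the cameras are generic and all $n^3$ blocks are given. We determine how many three-view blocks are needed for the same constraint to recover both the scales and the missing blocks. For generic camera centers, the least number is $11n/6+O(1)$, and an explicit pattern attains it. This count asks for uniqueness among complex tensors; among real tensors the same pattern works and at least $(9n-4)/5$ blocks are needed. When blocks are sampled uniformly at random, with high probability uniqueness begins exactly when every block slice has been sampled once, after $n\log n+O(n)$ samples. This holds simultaneously for all cameras with distinct centers such that every line misses a fixed positive fraction of the centers. When all blocks are given, we show that no assumption on the camera positions is needed.
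\end{abstract}

\section{Introduction}

Many global synchronization methods collect local measurements in one large array and use its low rank to make them consistent. In structure from motion, each measurement is known only up to its own scale, and many measurements are missing because the images do not overlap. A rank constraint is useful only if it resolves both kinds of uncertainty at once.

We study this question for three-view measurements. Miao, Lerman and Kileel \cite{mlk} arranged the trifocal tensors of $n$ cameras in a $3n\times3n\times3n$ block tensor and showed that its multilinear rank is at most $(6,4,4)$. Their main guarantee \cite[Theorem~2]{mlk} concerns $n\ge4$ generic cameras. It says that a nonzero rescaling $\lambda_{ijk}$ of the blocks preserves the rank only if $\lambda_{ijk}=\alpha_i\beta_j\gamma_k$ off the diagonal, in which case the cameras can still be read off. The theorem needs every block, and its proof relies on blocks with repeated camera indices. The algorithm of \cite{mlk}, on the other hand, imputes missing blocks, and it was observed to do poorly on sparse data. It is natural to ask whether the rank constraint itself needs dense data. We show that fewer than two well-chosen blocks per camera suffice for large $n$, and we find the exact threshold for random blocks.

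\medskip
\textbf{Closely related work.}
Rank constraints on block matrices of fundamental matrices were studied in \cite{sengupta,kasten}. The construction of \cite{mlk} has since been extended to quadrifocal tensors \cite{quadsync}, and the fourth-order version of the scale theorem is Question~9 of \cite{firstproof}, again for generic cameras and complete data. A machine-generated solution described in \cite[Section~A.9]{firstproof} uses the stabilizer of a point of a Grassmannian under a torus. Our treatment of complete data is in the same spirit. We know of no earlier guarantee for these block tensors with both unknown scales and missing blocks.

For two-view data, Trager, Osserman and Ponce \cite{top} proved that the least number of fundamental matrices determining $n$ generic cameras is $\lceil(11n-15)/7\rceil$. We borrow two of their ideas: attaching a projective transformation to each measurement, and repeatedly gluing on a small pattern with no redundancy. Our setting has the additional difficulty that the factors of a low-rank completion need not come from cameras.

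In tensor completion, Hamaguchi and Tanigawa \cite{ht} showed that $n\log n+O(n\log\log n)$ random entries determine a generic tensor of fixed CP rank, and \cite{aaw} gives conditions for generic tensors of low Tucker rank. These results do not apply here. The block trifocal tensor is not generic among tensors of its rank, and its blocks are observed only up to scale. One step of our probabilistic argument adapts the pattern counting that Srebro, Alon and Jaakkola \cite{saj} used for low-rank matrices.

\medskip
\textbf{Contributions of this paper.}
\begin{itemize}
\item We prove that for generic centers the least number of three-view blocks from which the rank constraint determines the tensor over $\C$ lies between $(11n-5)/6$ and $(11n+149)/6$. Over $\R$ the upper bound is the same and our lower bound is $(9n-4)/5$ (Theorem~\ref{thm:min}).
\item We identify the exact hitting time for uniqueness under uniform sampling, together with its limit law. Genericity is replaced by two explicit conditions: the centers are distinct, and no line contains more than $(1-\eta)n$ of them, for a fixed $\eta>0$ (Theorem~\ref{thm:random}).
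\item We remove the genericity assumption from \cite[Theorem~2]{mlk} for complete data (Theorem~\ref{thm:full}). None of our proofs uses a computer calculation.
\end{itemize}

\section{The rank constraint on the block trifocal tensor}\label{sec:rank}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:prop} develops the basic tools and applies them to complete data. We work over $\C$, but everything in this section holds verbatim over $\R$.

\subsection{Background}\label{sec:background}

\subsubsection{Cameras and trifocal tensors}

We write $U\sim V$ if $U$ is a nonzero scalar multiple of $V$, and $\langle\cdot\rangle$ for linear span. Put $u\wedge v=uv^T-vu^T$, and let $\Sk$ be the six-dimensional space of skew-symmetric $4\times4$ matrices.

A \emph{camera} is a $3\times4$ matrix $P$ of rank $3$. Its \emph{center} is the point of projective space given by a vector $z$ spanning $\ker P$. Let $P^{\hat w}$ be $P$ without row $w$, and define a linear map $L(P):\C^3\to\Sk$ by
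\[
p^T L(P)(x)\,q=\sum_{w=1}^3(-1)^{w+1}x_w\det\begin{bmatrix}P^{\hat w}\\ p^T\\ q^T\end{bmatrix}.
\]
For $H\in\GL_4$, $v\in\C^4$ and a suitable scaling of $z$,
\begin{equation}\label{eq:L}
L(PH)=\det(H)\,H^{-1}L(P)H^{-T},\qquad L(P)(Pv)=v\wedge z .
\end{equation}
The first identity is multiplicativity of the determinant. The second is immediate for $P=[I\,|\,0]$ and then follows in general from the first. So $L(P)$ is an isomorphism onto $\C^4\wedge z$, and it determines $z$, and then $P$, up to scale.

Fix real cameras $P_1,\dots,P_n$ with centers $z_1,\dots,z_n$, and put $L_i=L(P_i)$. We view a $3\times3\times3$ tensor $Y$ as the matrix-valued linear map $Y(x)=\sum_w x_wY_{w::}$. The trifocal tensor \cite{hz} of the triple $(i,j,k)$ is then
\begin{equation}\label{eq:T}
T_{ijk}(x)=P_jL_i(x)P_k^T .
\end{equation}
The \emph{block trifocal tensor} $T^n$ of \cite{mlk} has blocks $T_{ijk}$ for $(i,j,k)\in[n]^3$, and $\lambda\odot_bT^n$ has blocks $\lambda_{ijk}T_{ijk}$.

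\subsubsection{Tensors of low multilinear rank}

Let $X$ be a $3n\times3n\times3n$ tensor whose mode-2 and mode-3 flattenings have rank at most $4$. A Tucker decomposition writes its blocks as
\begin{equation}\label{eq:X}
X_{ijk}(x)=B_jA_i(x)C_k^T,
\end{equation}
with $B_j,C_k\in\C^{3\times4}$ and linear maps $A_i:\C^3\to\C^{4\times4}$. We call these the $3n$ \emph{factors} of $X$, and say that the triple $(i,j,k)$ \emph{contains} $A_i$, $B_j$ and $C_k$. Let $\Sp$ be the span of all the matrices $A_i(x)$. Then $\operatorname{mlrank}(X)\preceq(6,4,4)$ if and only if the factors can be chosen with $\dim\Sp\le6$, and in that case we always choose them so. In particular, \eqref{eq:T} is the factorization of \cite[Theorem~1]{mlk}.

For $H,H'\in\GL_4$, the \emph{change of basis} $(H,H')$ replaces the factors by $H^{-1}A_iH'^{-T}$, $B_jH$ and $C_kH'$. It does not change $X$. We say that $X$ \emph{matches} $(i,j,k)$ if $X_{ijk}\sim T_{ijk}$. We call $A_i$, $B_j$ or $C_k$ \emph{correct} if $A_i\sim L_i$, $B_j\sim P_j$ or $C_k\sim P_k$, respectively.

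\subsection{Propagation of correct factors and scale recovery for arbitrary cameras}\label{sec:prop}

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item If $z_i\not\sim z_k$, the columns of the matrices $L_i(x)P_k^T$, $x\in\C^3$, span $\C^4$.
\item If $B,C$ are cameras with different centers, then $M\mapsto BMC^T$ is injective on $\Sk$.
\item If $z_i,z_j,z_k$ are not collinear, the values of $L_i,L_j,L_k$ span $\Sk$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The span contains $(v\wedge z_i)p=(p^Tz_i)v-(p^Tv)z_i$ for all $v$ and all $p$ in the row space of $P_k$. A nonzero such $p$ with $p^Tz_i=0$ yields $z_i$. One with $p^Tz_i\ne0$ then yields every $v$.

(ii) Choose a basis of $\C^4$ consisting of two vectors common to both row spaces and one further vector from each. Any two basis vectors can be ordered so that the first is in the row space of $B$ and the second in that of $C$. So $BMC^T=0$ forces the skew form $M$ to vanish.

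(iii) Extend $z_i,z_j,z_k$ to a basis. Every pair of basis vectors includes one of these three.
\end{proof}

\begin{prop}\label{prop:prop}
Let $X$ have the form \eqref{eq:X}. The following statements hold, and so do their versions with modes 2 and 3 exchanged.
\begin{enumerate}
\item Suppose $z_i\not\sim z_k$ and $X$ matches $(i,j,k)$ for all $j$ in a set $J$ whose centers are not all equal. Then some $H\in\GL_4$ satisfies $B_jH\sim P_j$ for all $j\in J$.
\item Suppose $z_i\not\sim z_k$ and $P_hA_iP_k^T=\mu_hP_hL_iP_k^T$ for $h=j,j'$. Then $\mu_j=\mu_{j'}$.
\end{enumerate}
If all the centers are distinct, we also have the following.
\begin{enumerate}[start=3]
\item Suppose $X$ matches $\{i\}\times\{j,j'\}\times\{k,k'\}$, where $j\ne j'$, $k\ne k'$ and $i\notin\{j,j',k,k'\}$. If $B_j,B_{j'},C_k,C_{k'}$ are correct, so is $A_i$.
\item Suppose $\Sp\subseteq\Sk$ and $X$ matches a triple of distinct indices. If two of its factors are correct, so is the third.
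\end{enumerate}
\end{prop}

\begin{proof}
(i) Write $X_{ijk}=\lambda_jT_{ijk}$. Stack the $B_j$ into a matrix $B_J$ and the $\lambda_jP_j$ into a matrix $P_J$, which has rank $4$. Then $B_JA_i(x)C_k^T=P_JL_i(x)P_k^T$. By Lemma~\ref{lem:basic}(i), the column space of $B_J$ contains that of $P_J$. Both matrices have four columns, so $B_JH=P_J$ with $H$ invertible.

(ii) The row spaces of $P_j$ and $P_{j'}$ share a vector $p\ne0$. Then $(\mu_j-\mu_{j'})\,p^TL_i(x)P_k^T=0$ for all $x$, and Lemma~\ref{lem:basic}(i) applies.

(iii) We have $P_hA_iP_l^T=\mu_{hl}P_hL_iP_l^T$ with $\mu_{hl}\ne0$ for $h\in\{j,j'\}$ and $l\in\{k,k'\}$. By (ii), the four scalars have a common value $\mu$. The rows of $P_j,P_{j'}$ span $\C^4$, as do those of $P_k,P_{k'}$. Hence $A_i=\mu L_i$.

(iv) Let the triple be $(i,j,k)$. If $A_i$ and $C_k$ are correct, then $(B_j-\mu P_j)L_iP_k^T=0$ for some $\mu\ne0$, and Lemma~\ref{lem:basic}(i) applies. The case of $A_i$ and $B_j$ is symmetric. If $B_j$ and $C_k$ are correct, then $P_j(A_i-\mu L_i)P_k^T=0$ for some $\mu\ne0$, and Lemma~\ref{lem:basic}(ii) applies.
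\end{proof}

Parts (i) and (ii) already give the scale theorem for all configurations, including those with collinear or repeated centers.

\begin{theorem}[Scale recovery for arbitrary cameras]\label{thm:full}
Let $P_1,\dots,P_n$ be any real cameras, and let $\lambda\in\R^{n\times n\times n}$ satisfy $\lambda_{ijk}\ne0$ whenever $T_{ijk}\ne0$. If the mode-2 and mode-3 flattenings of $\lambda\odot_bT^n$ have rank at most $4$, then there are $\alpha,\beta,\gamma\in(\R^*)^n$ with $\lambda_{ijk}=\alpha_i\beta_j\gamma_k$ whenever $T_{ijk}\ne0$.
\end{theorem}

\begin{proof}
By \eqref{eq:L}, \eqref{eq:T} and Lemma~\ref{lem:basic}(i), $T_{ijk}=0$ exactly when $z_i\sim z_j\sim z_k$. So we may assume that the centers are not all equal. Factor $\lambda\odot_bT^n$ over $\R$. By Proposition~\ref{prop:prop}(i), after a change of basis $B_j=\beta_jP_j$ and $C_k=\gamma_kP_k$ for all $j,k$, with nonzero scalars.

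Fix $i$, choose $h$ with $z_h\not\sim z_i$, and put $\mu_{jk}=\lambda_{ijk}/(\beta_j\gamma_k)$. Then $P_jA_iP_k^T=\mu_{jk}P_jL_iP_k^T$. If $z_k\not\sim z_i$, Proposition~\ref{prop:prop}(ii) gives $\mu_{jk}=\mu_{hk}=\mu_{hh}$. If $z_j\not\sim z_i$, it gives $\mu_{jk}=\mu_{jh}=\mu_{hh}$. Take $\alpha_i=\mu_{hh}$.
\end{proof}

\section{Synchronization from few blocks}

Let $\D$ be the set of ordered triples of distinct elements of $[n]$. These index the three-view blocks. For given cameras, we call $\Omega\subseteq\D$ \emph{determining} if every complex tensor $X$ with $\operatorname{mlrank}(X)\preceq(6,4,4)$ that matches all triples of $\Omega$ has the form
\begin{equation}\label{eq:det}
X=(\alpha\otimes\beta\otimes\gamma)\odot_bT^n,\qquad \alpha,\beta,\gamma\in(\C^*)^n .
\end{equation}
We call $\Omega$ \emph{real-determining} if this holds for every real such $X$, which is a weaker requirement. Under \eqref{eq:det} and with distinct centers, the mode-2 column space of $X$ is that of the stacked matrices $\beta_jP_j$. So any completion gives the cameras up to individual scales and one projective transformation, as in \cite[Proposition~2]{mlk}.

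A \emph{block slice} is the set of triples with a prescribed index in a prescribed mode. There are $3n$ block slices, one for each factor. If the centers are distinct, a real-determining set meets all of them, since otherwise one factor in \eqref{eq:T} could be changed arbitrarily.

\subsection{The least number of blocks}

\begin{theorem}[Optimal number of blocks]\label{thm:min}
Let $n\ge8$, and let the cameras, calibrated or not, have distinct centers.
\begin{enumerate}
\item If the centers are not all collinear, there is a determining set of $3n+5$ triples.
\item There is an explicit set of at most $(11n+149)/6$ triples, depending only on $n$, that is determining whenever the tuple of centers lies outside a certain proper algebraic subset.
\item Every determining set has at least $(11n-5)/6$ triples. Every real-determining set has at least $(9n-4)/5$ triples.
\end{enumerate}
\end{theorem}

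\begin{proof}[Proof of (i)]
Choose disjoint sets $N_1,N_2,N_3\subseteq[n]$ of sizes $3,2,2$ such that the centers indexed by $N_1$ are not collinear. Observe the twelve triples $N_1\times N_2\times N_3$, which we call the \emph{seed}. By Proposition~\ref{prop:prop}(i) and (iii), a change of basis makes its seven factors correct. Lemma~\ref{lem:basic}(iii) and $\dim\Sp\le6$ then give $\Sp=\Sk$. For each of the other $3n-7$ factors, observe one triple in $\D$ containing it and two seed factors. By Proposition~\ref{prop:prop}(iv), all factors are correct, which implies \eqref{eq:det}.
\end{proof}

This construction spends one block per factor. For (ii) we give a pattern of $11$ blocks that fixes $18$ factors together. The obstacle is that, even when $\Sp=\Sk$, a single trifocal tensor has a family of factorizations \eqref{eq:X} that do not come from three cameras. We classify these in Appendix~\ref{app:twist} and design the pattern to exclude them in Appendix~\ref{app:upper}. Part (iii) is a dimension count, given in Appendix~\ref{app:lower}.

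\subsection{Randomly sampled blocks}

Let $\omega_1,\omega_2,\dots$ be independent and uniform in $\D$. In the \emph{block model}, $\Omega_m=\{\omega_1,\dots,\omega_m\}$. In the \emph{triplet model}, $\Omega_m$ consists of all six orderings of each of $\omega_1,\dots,\omega_m$, as when one reconstructs three views and records all their trifocal tensors. In both models, let $\tau$ be the least $m$ for which $\Omega_m$ meets every block slice. We call a camera configuration \emph{$\eta$-spread} if its centers are distinct and no line contains more than $(1-\eta)n$ of them.

\begin{theorem}[Hitting time for uniqueness]\label{thm:random}
Fix $\eta\in(0,1)$. In either model, with probability tending to $1$ as $n\to\infty$, the following holds simultaneously for all $\eta$-spread configurations and all $m$:
\[
\Omega_m\text{ is determining}\iff\Omega_m\text{ is real-determining}\iff m\ge\tau .
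\]
Moreover, for $\eta$-spread configurations and fixed $c\in\R$,
\[
\Pr(\Omega_m\text{ is determining})\longrightarrow
\begin{cases}
\exp(-3\mathrm{e}^{-c})&\text{in the block model with } m=\lfloor n\log n+cn\rfloor,\\
\exp(-\mathrm{e}^{-c})&\text{in the triplet model with } m=\lfloor(n\log n+cn)/3\rfloor.
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:random}. A sample this sparse is unlikely to contain a seed, so we look for seeds among the unobserved blocks. A counting argument shows that any low-rank tensor matching the sample matches almost all triples. This makes almost all factors correct, and an expansion property of the sample takes care of the rest.

In the triplet model, some camera appears in no measurement before time $\tau$. Thus no method can recover all the cameras earlier than the rank constraint does.

\section{Conclusion}

The multilinear rank constraint needs far less data than the complete tensor. For generic centers it determines the scales and missing blocks from $11n/6+O(1)$ chosen blocks, which is optimal over $\C$. For $\eta$-spread cameras and random blocks, with high probability it succeeds as soon as every block slice is sampled.

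These results have limitations. They concern uniqueness for noiseless data and give no convergence guarantee for the algorithm of \cite{mlk}. Uniform sampling does not model image sequences in which only nearby views overlap. The lower bounds of Theorem~\ref{thm:min} apply to the rank constraint alone, and not to methods that also require the three modes to come from the same cameras. Finally, if only real completions are allowed, we place the optimal number of blocks per camera between $9/5$ and $11/6$ but do not determine it.

\begin{thebibliography}{99}\small

\bibitem{mlk} D.~Miao, G.~Lerman and J.~Kileel. Tensor-based synchronization and the low-rankness of the block trifocal tensor. In \emph{NeurIPS}, 2024. arXiv:2409.09313.

\bibitem{sengupta} S.~Sengupta, T.~Amir, M.~Galun, T.~Goldstein, D.~Jacobs, A.~Singer and R.~Basri. A new rank constraint on multi-view fundamental matrices, and its application to camera location recovery. In \emph{CVPR}, 2017.

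\bibitem{kasten} Y.~Kasten, A.~Geifman, M.~Galun and R.~Basri. GPSfM: Global projective SfM using algebraic constraints on multi-view fundamental matrices. In \emph{CVPR}, 2019.

\bibitem{quadsync} D.~Miao, G.~Lerman and J.~Kileel. QuadSync: Quadrifocal tensor synchronization via Tucker decomposition. In \emph{CVPR}, 2026.

\bibitem{firstproof} M.~Abouzaid, A.~J.~Blumberg, M.~Hairer, J.~Kileel, T.~G.~Kolda, P.~D.~Nelson, D.~Spielman, N.~Srivastava, R.~Ward, S.~Weinberger and L.~Williams. First Proof. arXiv:2602.05192v2, 2026.

\bibitem{top} M.~Trager, B.~Osserman and J.~Ponce. On the solvability of viewing graphs. In \emph{ECCV}, 2018. arXiv:1808.02856.

\bibitem{ht} H.~Hamaguchi and S.~Tanigawa. Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504, 2024.

\bibitem{aaw} M.~Ashraphijuo, V.~Aggarwal and X.~Wang. Deterministic and probabilistic conditions for finite completability of low-Tucker-rank tensor. arXiv:1612.01597, 2016.

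\bibitem{saj} N.~Srebro, N.~Alon and T.~Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. In \emph{NIPS}, 2004.

\bibitem{hz} R.~Hartley and A.~Zisserman. \emph{Multiple View Geometry in Computer Vision}. Cambridge University Press, second edition, 2003.

\bibitem{rbg} L.~R\'onyai, L.~Babai and M.~K.~Ganapathy. On the number of zero-patterns of a sequence of polynomials. \emph{J. Amer. Math. Soc.}, 14:717--735, 2001.

\bibitem{behw} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36:929--965, 1989.

\bibitem{stop} C.~Di, D.~Proietti, I.~E.~Telatar, T.~J.~Richardson and R.~L.~Urbanke. Finite-length analysis of low-density parity-check codes on the binary erasure channel. \emph{IEEE Trans. Inform. Theory}, 48:1570--1579, 2002.

\end{thebibliography}

\appendix
\section{Appendix}

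\subsection{The factorizations of a single trifocal tensor}\label{app:twist}

We say that a factor is \emph{correct in the frame $H$} if it is correct after the change of basis $(H,H)$. Such changes of basis preserve $\Sk$, and frames matter only up to scale. Let $\Gamma_i$ be the group of invertible matrices of the form $I+z_i\phi^T$.

For $K\in\GL_4$, the relation $P_iK\sim P_i$ holds exactly when $K$ is a multiple of an element of $\Gamma_i$. By \eqref{eq:L}, and since $L(P)$ determines $P$ up to scale, the same is true of the relation $K^{-1}L_iK^{-T}\sim L_i$. This gives the following rule, which is used for fundamental matrices in \cite{top}.
\begin{quote}
\textbf{Transition rule.} If a factor with index $i$ is correct in the frame $H$, then the frames in which it is correct are, up to scale, the $HK$ with $K\in\Gamma_i$.
\end{quote}
When $\Sp\subseteq\Sk$, we let $\psi_i(x)$ be the Pfaffian of $A_i(x)$. It is a quadratic form on $\C^3$.

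\begin{prop}\label{prop:twist}
Suppose that $\Sp\subseteq\Sk$, that $X$ matches $(i,j,k)$, and that $z_i,z_j,z_k$ are not collinear. Then $B_j$ and $C_k$ have rank $3$. Let $b_j$ and $c_k$ span their kernels. Exactly one of the following holds.

\smallskip\noindent
\textbf{Regular case.} We have $\psi_i\equiv0$, and $A_i,B_j,C_k$ are correct in a common frame, called a frame of the triple.

\smallskip\noindent
\textbf{Twisted case.} We have $\psi_i\not\equiv0$, and:
\begin{enumerate}[label=(\alph*)]
\item $B_jc_k\sim P_jz_i$ and $C_kb_j\sim P_kz_i$;
\item $\psi_i(P_iz_j)=\psi_i(P_iz_k)=0$ and $A_i(P_iz_k)\in\C^4\wedge b_j$;
\item if $v\notin\langle z_i,z_j,z_k\rangle$ and $\psi_i(P_iv)=0$, then $C_kA_i(P_iv)C_k^T\sim P_kv\wedge P_kz_i\ne0$.
\end{enumerate}
\end{prop}

\begin{proof}
We drop the subscripts on $A,B,C,b,c$, and put $e=P_jz_i$ and $f=P_kz_i$. After rescaling $A$,
\begin{equation}\label{eq:one}
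BA(P_iv)C^T=(P_jv)f^T-e(P_kv)^T\qquad\text{for all }v\in\C^4 .
\end{equation}
By Lemma~\ref{lem:basic}(i), $B$ and $C$ have rank $3$. By Lemma~\ref{lem:basic}(ii), $x\mapsto T_{ijk}(x)=BA(x)C^T$ is injective, so $A$ is injective.

Consider the two-dimensional spaces $\ell=B^{-1}\langle e\rangle$ and $\ell'=C^{-1}\langle f\rangle$. A covector annihilating $\ell$ has the form $p=B^Tu$ with $u^Te=0$, and similarly for $\ell'$. So \eqref{eq:one} gives $p^TA(x)q=0$ whenever $p$ annihilates $\ell$ and $q$ annihilates $\ell'$. In a basis adapted to $\ell$ and $\ell'$, one reads off that the skew matrices with this property form the space
\[
(\ell\wedge\ell)\oplus(\ell'\wedge\ell')\ \text{ if }\ell\cap\ell'=0,\qquad
\C^4\wedge a\ \text{ if }\ell\cap\ell'=\langle a\rangle\neq0,\qquad
\C^4\wedge\ell\ \text{ if }\ell=\ell' .
\]
The dimensions are $2$, $3$ and $5$. The first case is impossible because $A$ is injective.

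\emph{The case $\ell\cap\ell'=\langle a\rangle$.} The map $v\mapsto A(P_iv)$ induces an isomorphism from $\C^4/\langle z_i\rangle$ to $\C^4\wedge a\cong\C^4/\langle a\rangle$. Lift it to $H\in\GL_4$ with $Hz_i=a$, so that $A(P_iv)=Hv\wedge Hz_i$. After the change of basis $(H,H)$ we have $A=L_i$, $Bz_i=se$ and $Cz_i=tf$ for some scalars $s,t$. Now \eqref{eq:one} reads
\[
\big((tB-P_j)v\big)f^T=e\big((sC-P_k)v\big)^T .
\]
Both sides must equal $(\phi^Tv)ef^T$ for some covector $\phi$. With $K=I+z_i\phi^T$, this gives $tB=P_jK$ and $sC=P_kK$. The right-hand sides have rank at least $2$, so $s,t\ne0$. Also $P_jKz_i=ste\ne0$, so $1+\phi^Tz_i\ne0$ and $K\in\Gamma_i$. All three factors are correct in the frame $K^{-1}$. The values of $A$ have rank at most $2$, so $\psi_i\equiv0$. This is the regular case.

\emph{The case $\ell=\ell'$.} If $b\sim c$, the map $M\mapsto BMC^T$ kills $\C^4\wedge b$, so it has rank at most $2$ on $\C^4\wedge\ell$. This contradicts the injectivity of $x\mapsto BA(x)C^T$. Hence $\ell=\langle b,c\rangle$, and we can scale $b,c$ so that $Bc=e$ and $Cb=f$. This proves (a).

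Given $v$, choose $y,y'$ with $By=P_jv$ and $Cy'=P_kv$. Then $B(y\wedge b+y'\wedge c)C^T$ is the right-hand side of \eqref{eq:one}. By Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:twist}
A(P_iv)=y\wedge b+y'\wedge c,\qquad \psi_i(P_iv)=\pm\det[\,y,b,y',c\,].
\end{equation}
The classes $\bar y(v),\bar y'(v)$ of $y,y'$ in $\C^4/\ell$ are surjective linear functions of $v$, with kernels $\langle z_i,z_j\rangle$ and $\langle z_i,z_k\rangle$. Up to a nonzero constant, $\psi_i(P_iv)$ is their $2\times2$ determinant. Choose $v$ with $\bar y(v)$ independent of $\bar y'(z_j)\ne0$. Replacing $v$ by $v+z_j$ changes that determinant, so $\psi_i\not\equiv0$.

For (b), take $y=0$ when $v=z_j$, and $y'=0$ when $v=z_k$. In (c), the classes $\bar y(v)$ and $\bar y'(v)$ are nonzero and proportional. Since $C\ell=\langle f\rangle$, we get $CA(P_iv)C^T=Cy\wedge f\sim Cy'\wedge f=P_kv\wedge P_kz_i$. This is nonzero because $v\notin\langle z_i,z_k\rangle$.
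\end{proof}

The twisted case does occur: any cameras $B,C$ with $Bc=e$ and $Cb=f$ give a solution of \eqref{eq:one} through \eqref{eq:twist}. Since $\psi_i$ decides the case, the matched non-collinear triples containing a given $A_i$ are either all regular or all twisted. We call $A_i$ regular or twisted accordingly.

\subsection{Proof details for Theorem~\ref{thm:min}(ii)}\label{app:upper}

Throughout this subsection we assume that any four centers are linearly independent. In Lemmas~\ref{lem:square} and \ref{lem:pattern} we also assume $\Sp=\Sk$.

\begin{lemma}\label{lem:cycle}
Let $p,q,r,s$ be distinct indices, and let $K_h\in\Gamma_h$ satisfy $K_pK_qK_rK_s=tI$. Then each $K_h$ equals the matrix $D_h$ that multiplies $z_h$ by $t$ and fixes the other three of $z_p,z_q,z_r,z_s$.
\end{lemma}

\begin{proof}
In the basis $z_p,z_q,z_r,z_s$, each $K_h$ differs from $I$ only in its own row. The last row of the product is the last row of $K_s$, so $K_s=D_s$. Then $K_pK_qK_r=\operatorname{diag}(t,t,t,1)$, whose third row gives $K_r=D_r$. The same argument gives $K_q$ and then $K_p$.
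\end{proof}

\begin{lemma}\label{lem:square}
Let $p,q,r,s$ be distinct indices, and let $F_h\in\{B_h,C_h\}$ for $h=p,r,s$. Suppose that $F_p$ and $F_s$ are correct in a frame $H$ and that $A_q$ is regular. Suppose that $X$ matches three triples in $\D$, containing respectively
\[
F_p\text{ and }A_q;\qquad A_q\text{ and }F_r;\qquad A_p,\ F_r\text{ and }F_s .
\]
Then all three triples are regular. For some $t\ne0$, with $D_h$ as in Lemma~\ref{lem:cycle}, they have the frames $HD_p$, $HD_pD_q$ and $HD_s^{-1}$.
\end{lemma}

\begin{proof}
We may assume $H=I$. By the transition rule, the first two triples have frames $K_p$ and $K_pK_q$ with $K_h\in\Gamma_h$. So $\ker F_r$ is spanned by $\zeta=K_pK_qz_r\in z_r+\langle z_p,z_q\rangle$. If the third triple were twisted, Proposition~\ref{prop:twist}(a) would give $P_s\zeta\sim F_s\zeta\sim P_sz_p$. Then $\zeta\in\langle z_p,z_s\rangle$, contrary to independence. So the third triple is regular, with a frame $K_pK_qK_r$. The transition rule at $F_s$ gives $K_pK_qK_rK_s=tI$ for some $K_s\in\Gamma_s$ and $t\ne0$. Now apply Lemma~\ref{lem:cycle}.
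\end{proof}

Let $\Sigma$ consist of the eleven triples in the following table. Each of the first three rows has the shape required in Lemma~\ref{lem:square}, with the data shown on the right.
\[
\begin{array}{c|lll|c|c}
\text{row}&\multicolumn{3}{c|}{\text{triples}}&(p,q,r,s)&F_p,\,F_r,\,F_s\\ \hline
1&(4,3,1)&(4,13,2)&(3,1,2)&(3,4,2,1)&B_3,\,C_2,\,B_1\\
2&(5,14,2)&(5,15,9)&(2,1,9)&(2,5,9,1)&C_2,\,C_9,\,B_1\\
3&(6,1,11)&(6,16,10)&(1,3,10)&(1,6,10,3)&B_1,\,C_{10},\,B_3\\
4&(5,17,12)&(6,18,12)&&&
\end{array}
\]
We need two more conditions on the centers.
\begin{enumerate}[label=(G\arabic*)]
\item The six points $P_5z_h$, $h\in\{2,9,12,14,15,17\}$, do not lie on a conic. Neither do the six points $P_6z_h$, $h\in\{1,10,11,12,16,18\}$.
\item The planes through the centers indexed by $\{5,6,12\}$, $\{2,3,4\}$, $\{1,5,9\}$ and $\{3,6,10\}$ have linearly independent covectors $\pi_0,\pi_1,\pi_2,\pi_3$.
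\end{enumerate}
Both conditions depend only on the centers and are Zariski open. Condition (G1) holds generically because six general points do not lie on a conic. To satisfy (G2), start from four independent planes, and place each center at a general point of the intersection of the planes that should contain it. No index belongs to more than two of the four index sets, and no two sets share more than one index. So each triple of centers spans its plane. Hence all our conditions hold together outside a proper algebraic subset.

\begin{lemma}\label{lem:pattern}
Assume \textup{(G1)} and \textup{(G2)}. If $B_1,B_3$ are correct and $X$ matches $\Sigma$, then the following $18$ factors are correct:
\[
A_1,\dots,A_6,\qquad B_{13},\dots,B_{18},\qquad C_1,C_2,C_9,C_{10},C_{11},C_{12}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: $A_5$ and $A_6$ are regular.} If $A_5$ were twisted, then by Proposition~\ref{prop:twist}(b) the nonzero quadratic form $\psi_5$ would vanish at the first six points in (G1). The same argument applies to $A_6$.

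\smallskip
\textbf{Step 2: $A_4$ is regular.} Suppose it is twisted. Since $B_1,B_3$ are correct, we may take $b_1=z_1$ and $b_3=z_3$. Proposition~\ref{prop:twist}(b) for $(4,3,1)$ gives $\psi_4(P_4z_1)=0$ and $A_4(P_4z_1)=y\wedge z_3$ for some $y$. Part (c) for $(4,13,2)$, with $v=z_1$, then gives $C_2y\wedge C_2z_3\sim P_2z_1\wedge P_2z_4\ne0$. Therefore
\begin{equation}\label{eq:line}
0\ne C_2z_3\in\langle P_2z_1,P_2z_4\rangle .
\end{equation}
Now consider the triple $(3,1,2)$. If it is regular, it has a frame $K\in\Gamma_1$, and so
\[
C_2z_3\sim P_2K^{-1}z_3\in P_2z_3+\langle P_2z_1\rangle .
\]
If it is twisted, part (a) gives $P_1c_2\sim P_1z_3$ and $C_2z_1\sim P_2z_3$. Then $z_3\in\langle c_2,z_1\rangle$, and so $C_2z_3\in\langle P_2z_3\rangle$. Both alternatives contradict \eqref{eq:line}, because $P_2z_1,P_2z_3,P_2z_4$ are independent.

\smallskip
\textbf{Step 3: three parameters remain.} Apply Lemma~\ref{lem:square} to rows 1 and 3 with $H=I$, and to row 2 with $H$ a frame of $(3,1,2)$. All nine triples in these rows are regular. The triples $(3,1,2)$, $(5,14,2)$ and $(6,1,11)$ have frames $E_1$, $E_1E_2$ and $E_3^{-1}$, where
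\[
E_1=I+\theta_1z_1\pi_1^T,\qquad E_2=I+\theta_2z_2\pi_2^T,\qquad E_3=I+\theta_3z_1\pi_3^T .
\]
Here $\theta_a=0$ exactly when the parameter $t$ of row $a$ equals $1$.

\smallskip
\textbf{Step 4: the last row removes them.} The triples of row 4 are regular by Step 1. Apply the transition rule at $A_6$, $C_{12}$ and $A_5$. It gives $K_h\in\Gamma_h$ such that $(6,18,12)$ and $(5,17,12)$ have frames $E_3^{-1}K_6$ and $E_3^{-1}K_6K_{12}$, and
\[
E_3E_1E_2\sim K_6K_{12}K_5 .
\]
Each of these $K_h$ satisfies $\pi_0^TK_h=\pi_0^T$. Hence $\pi_0^TE_3E_1E_2\sim\pi_0^T$. On the other hand,
\[
\pi_0^TE_3E_1E_2=\pi_0^T+\theta_3(\pi_0^Tz_1)\,\pi_3^T+\theta_1(\pi_0^TE_3z_1)\,\pi_1^T+\theta_2(\pi_0^TE_3E_1z_2)\,\pi_2^T .
\]
By (G2), the last three coefficients vanish. Since $\pi_0^Tz_1$ and $\pi_0^Tz_2$ are nonzero, we obtain $\theta_3=0$, then $\theta_1=0$, and then $\theta_2=0$. So the first nine triples have the frame $I$, and $K_6K_{12}K_5\sim I$. Lemma~\ref{lem:cycle}, with fourth matrix $I\in\Gamma_1$, gives $K_6=K_{12}=K_5=I$. Thus all eleven triples have the frame $I$, and all their factors are correct.
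\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}(ii)]
Let $G=\max\{0,\lfloor n/6\rfloor-2\}$. For $0\le g<G$, let $\Sigma_g$ be $\Sigma$ with $6g$ added to every index. All indices are then at most $n$. Assume the shifted conditions (G1) and (G2) for each $g$.

In each mode, the six indices listed in Lemma~\ref{lem:pattern} are distinct modulo $6$. So the shifted lists contain $18G$ distinct factors. None of them belongs to the seed $\{n-2,n-1,n\}\times\{1,3\}\times\{4,5\}$. Let $\Omega$ consist of this seed, the sets $\Sigma_g$, and, for each of the remaining $3n-7-18G$ factors, one triple in $\D$ containing it and two seed factors.

Let $X$ match $\Omega$ and have multilinear rank at most $(6,4,4)$. As in part (i), after a change of basis $\Sp=\Sk$ and all factors outside the shifted lists are correct. The pattern $\Sigma_g$ needs $B_{6g+1}$ and $B_{6g+3}$ to be correct. For $g\le1$ these lie outside the lists, and for $g\ge2$ they lie in the list of $\Sigma_{g-2}$. By induction and Lemma~\ref{lem:pattern}, all factors are correct. Finally, $G\ge(n-17)/6$ gives
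\[
|\Omega|\le12+11G+(3n-7-18G)=3n+5-7G\le\frac{11n+149}{6}.\qedhere
\]
\end{proof}

\subsection{Proof details for Theorem~\ref{thm:min}(iii)}\label{app:lower}

Let $\Omega$ be determining and put $m=|\Omega|$. View $\Omega$ as a hypergraph on the $3n$ block slices $v=(a,i)\in[3]\times[n]$, and write $P_v=P_i$. The hypergraph has no isolated vertex. Let $Z$ be the set of solutions of
\begin{equation}\label{eq:Z}
Q_vH_\omega=\mu_{v,\omega}P_v\qquad(\omega\in\Omega,\ v\in\omega)
\end{equation}
with $Q_v\in\C^{3\times4}$, $H_\omega\in\GL_4(\C)$ and $\mu_{v,\omega}\in\C^*$. There are $36n+19m$ unknowns and $36m$ equations. The set $Z$ contains the point $Q_v=P_v$, $H_\omega=I$, $\mu_{v,\omega}=1$. Hence $\dim Z\ge36n-17m$.

Take any point of $Z$. Each $Q_v$ has rank $3$. The tensor $X$ with factors $L(Q_{1,i})$, $Q_{2,j}$ and $Q_{3,k}$ has multilinear rank at most $(6,4,4)$, and it matches $\Omega$ by \eqref{eq:L}. So it matches every triple. By Proposition~\ref{prop:prop}(i) and (iii), some change of basis $(H,H')$ makes all its factors correct.

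In particular $HL_1(x)H'^T$ is skew for all $x$. With $M=H^{-1}H'$, this says that $u(Mz_1)^T-z_1(Mu)^T$ is skew for all $u\in\C^4$. For $u\notin\langle z_1\rangle$, a skew matrix with columns in $\langle u,z_1\rangle$ is a multiple $\sigma(u\wedge z_1)$. Thus $Mz_1=\sigma z_1$ and $Mu=\sigma u$. The first equation shows that $\sigma$ does not depend on $u$, so $H'\sim H$. By \eqref{eq:L}, it follows that $Q_vH\sim P_v$ for every $v$.

Next, $H^{-1}H_\omega$ lies, up to scale, in $\Gamma_i\cap\Gamma_j$ for two distinct indices $i,j$ of $\omega$. An equation $I+z_i\phi^T=\sigma(I+z_j\phi'^T)$ forces $\sigma=1$ by comparing ranks, and then $\phi=0$. So $H_\omega\sim H$. Every point of $Z$ therefore has the form
\begin{equation}\label{eq:trivial}
Q_v=s_vP_vH^{-1},\qquad H_\omega=t_\omega H,\qquad \mu_{v,\omega}=s_vt_\omega ,
\end{equation}
where we may normalize one $t_\omega$ to be $1$. Thus $36n-17m\le\dim Z\le15+3n+m$, which gives $m\ge(11n-5)/6$.

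Now let $\Omega$ be only real-determining. The same argument over $\R$ shows that every real point of $Z$ has the form \eqref{eq:trivial}. The hypergraph must be connected, since otherwise non-proportional matrices $H$ could be used on different components. Set every $\mu_{v,\omega}=1$. Then \eqref{eq:Z} is a homogeneous real linear system with a solution space of dimension at least $36n-20m$. The solutions with all $H_\omega$ invertible form a nonempty open subset. On this subset, \eqref{eq:trivial} and connectedness show that all $H_\omega$ are equal, and their common value determines the $Q_v$. So $36n-20m\le16$, that is, $m\ge(9n-4)/5$. \qed

\subsection{Proof details for Theorem~\ref{thm:random}}\label{app:random}

We use two published results.
\begin{itemize}
\item \emph{Zero patterns} \cite{rbg}. Let $f_1,\dots,f_M$ be polynomials of degree at most $D$ in $d$ variables over a field. As $u$ varies, the number of different sets $\{a:f_a(u)=0\}$ is at most $\binom{MD+d}{d}$.
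\item \emph{Double sampling} \cite[Appendix~A2]{behw}. Let $\mathcal F$ be a family of subsets of a finite probability space that has at most $\Pi$ different intersections with any set of at most $2m$ points. Let $m\ge8/\delta$. The probability that some member of $\mathcal F$ of measure greater than $\delta$ contains none of $m$ independent samples is at most $2\Pi\,2^{-\delta m/2}$.
\end{itemize}

We treat both models as random hypergraphs on $\nu$ vertices. In the block model, the vertices are the $\nu=3n$ block slices, each carrying one factor. In the triplet model, they are the $\nu=n$ indices, each carrying three factors. In both cases a sample is a set of three vertices, and $\tau$ is the first time that every vertex is covered. A sample contains a given vertex with probability $3/\nu$, and a given pair with probability at most $18/\nu^2$. Put
\[
m_0=\lceil0.3\,\nu\log\nu\rceil,\qquad m_1=\lceil\nu\log\nu\rceil,\qquad\varepsilon=\eta/1000,
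\]
and assume that $n$ is large. Steps 1--3 give events of probability $1-o(1)$ that do not depend on the cameras. Steps 4 and 5 are deterministic.

\smallskip
\textbf{Step 1: the law of $\tau$.} For fixed $r$, a sample meets $r$ given vertices with probability $3r/\nu+O(\nu^{-2})$. Suppose $\nu\,\mathrm{e}^{-3m/\nu}\to\rho\in(0,\infty)$. Then the $r$-th factorial moment of the number of vertices uncovered at time $m$ tends to $\rho^r$. This number is therefore asymptotically Poisson, and $\Pr(\tau\le m)\to\mathrm{e}^{-\rho}$. The two values of $m$ in the theorem give $\rho=3\mathrm{e}^{-c}$ and $\rho=\mathrm{e}^{-c}$. So the limit laws follow from the first assertion of the theorem. We also see that $m_0\le\tau\le m_1$ with probability $1-o(1)$.

\smallskip
\textbf{Step 2: small sets are met exactly once.} Following \cite{stop}, call a nonempty vertex set $W$ a \emph{stopping set} if none of $\omega_1,\dots,\omega_\tau$ meets it in exactly one vertex. We claim that with probability $1-o(1)$ there is no stopping set of size at most $\nu/100$.

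Fix $W$ of size $s\le\nu/100$. Let $p_1$ be the probability that a sample meets $W$ exactly once, and $p_2$ the probability that it meets $W$ at least twice. Then
\[
p_2\le9s^2/\nu^2,\qquad p_1\ge3s/\nu-3p_2\ge2.73\,s/\nu .
\]
With $r=\lceil s/3\rceil$, this gives $(1-p_1)^{m_0-r}\le\nu^{-0.8s}$.

Suppose that $W$ is a stopping set and $m_0\le\tau\le m_1$. Then none of the first $m_0$ samples meets $W$ exactly once. For $s>\nu^{1/4}$, the probability that this happens for some $W$ of size $s$ is at most
\[
(\mathrm{e}\nu/s)^s\,\nu^{-0.8s}\le(\mathrm{e}\,\nu^{-0.05})^s .
\]
For $s\le\nu^{1/4}$ we also use that $W$ is covered at time $\tau$. So at least $r$ of the first $m_1$ samples meet $W$ at least twice. Choose the positions of $r$ such samples, and use the independence of the others. With an absolute constant $\kappa$, the probability that this happens for some $W$ of size $s$ is at most
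\[
\nu^s\binom{m_1}{r}p_2^r(1-p_1)^{m_0-r}
\le\nu^{0.2s}\Big(\frac{\kappa s\log\nu}{\nu}\Big)^{r}
\le\nu^{0.2s-0.72r}\le\nu^{-0.04s}.
\]
The sum of these bounds over $s$ is $o(1)$, which proves the claim.

\smallskip
\textbf{Step 3: matching the sample forces matching almost everywhere.} Let $X$ range over all complex tensors of multilinear rank at most $(6,4,4)$, and let the cameras range over all configurations with distinct centers. Let $\mathcal F$ be the resulting family of sets $\{\omega\in\D:X_\omega\not\sim T_\omega\}$.

The Tucker core, the three factor matrices and the cameras have $d=96+42n+12n$ entries in total. The entries of $X$ and $T^n$ are polynomials of degree $4$ in these. Since $T_\omega\ne0$, we have $X_\omega\sim T_\omega$ exactly when $X_\omega\ne0$ and all $2\times2$ minors of the $27\times2$ matrix $[X_\omega,T_\omega]$ vanish. So each triple is decided by the zero pattern of $27+351=378$ polynomials of degree at most $8$. On $2m_0$ triples we may therefore take
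\[
\Pi=\binom{6048\,m_0+d}{d}\le\big(\mathrm{e}(1+6048\,m_0/d)\big)^d=\exp\big(O(n\log\log n)\big).
\]
Double sampling with $\delta=\varepsilon/2$ has failure probability at most $2\Pi\,2^{-\varepsilon m_0/4}=o(1)$.

Call a triple in $[n]^3$ \emph{bad} for $X$ if it has a repeated index or is not matched. At most $3n^2$ triples have a repeated index. So with probability $1-o(1)$, for all cameras with distinct centers, every $X$ of multilinear rank at most $(6,4,4)$ that matches $\omega_1,\dots,\omega_{m_0}$ has at most $\varepsilon n^3$ bad triples.

\smallskip
\textbf{Step 4: almost all factors are correct.} Assume the events of Steps 1--3. Fix an $\eta$-spread configuration and a tensor $X$ of multilinear rank at most $(6,4,4)$ that matches $\Omega_\tau$.

By averaging, there is a pair $(i,k)$ such that $(i,j,k)$ is bad for at most $\varepsilon n$ values of $j$. Necessarily $i\ne k$. By Proposition~\ref{prop:prop}(i), a change of basis makes all but at most $\varepsilon n$ of the $B_j$ correct. The same argument in mode 3 does this for the $C_k$ without affecting the $B_j$.

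For all but at most $8\varepsilon n$ indices $i$, there are at most $n^2/8$ bad triples $(i,j,k)$. Fix such an $i$. Discard each pair $(j,k)$ for which $(i,j,k)$ is bad or one of $B_j,C_k$ is incorrect. The discarded fraction is at most $1/8+2\varepsilon<1/4$. A uniformly random $2\times2$ subgrid of $[n]^2$ therefore contains fewer than one discarded pair on average, so some subgrid contains none. By Proposition~\ref{prop:prop}(iii), $A_i$ is correct.

Thus at most $10\varepsilon n\le\nu/100$ factors are incorrect. More than $(1-\eta)n$ of the $A_i$ are correct, so their centers are not collinear. Lemma~\ref{lem:basic}(iii) and $\dim\Sp\le6$ give $\Sp=\Sk$.

\smallskip
\textbf{Step 5: all factors are correct.} Let $W$ be the set of vertices carrying an incorrect factor, so that $|W|\le\nu/100$. Suppose $W$ is nonempty. By Step 2, some $\omega_t$ with $t\le\tau$ meets $W$ in exactly one vertex. Apply Proposition~\ref{prop:prop}(iv) to $\omega_t$ in the block model, or to its three cyclic orderings in the triplet model. It shows that every factor carried by that vertex is correct, a contradiction.

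So $X$ has the form \eqref{eq:det}, and $\Omega_m$ is determining for all $m\ge\tau$. For $m<\tau$, the set $\Omega_m$ misses a block slice and is not real-determining. \qed

\end{document}
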